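# Almost Sure Rates for Regularized Least Square Regression and the Exact Price of Unknown Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study regularized least square regression with a bounded kernel, noise of finite variance, and a source condition of order $0<r\le1$. We prove that the optimal rate $m^{-r/(2r+1)}$ holds almost surely, with no logarithm or iterated logarithm. We then determine what can be achieved when $r$ is unknown, for every kernel of infinite rank. In probability, adaptation to $r$ costs nothing. Almost surely, one algorithm can attain the optimal rate for all $r$ in a set $A$ if and only if $A$ is countable. On the whole interval the sharp rate is $(\log\log m/m)^{r/(2r+1)}$, and for a general set the price is given by its metric entropy. The upper bounds rest on a square function estimate for the integral operator.

**Keywords:** regularized least square regression, integral operator, almost sure convergence, adaptation, iterated logarithm.

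## 1 Introduction

Consider independent observations $z_i=(x_i,y_i)$, $i=1,2,\dots$, from a Borel probability measure $\rho$ on $X\times\mathbb R$, where $X$ is a metric space. We want to recover $f_\rho(x)=E(y\mid x)$ in the norm $\|\cdot\|_\rho$ of $L^2_{\rho_X}$. After $m$ observations, the regularized least square algorithm returns

$$f_{m,\gamma}=\arg\min_{f\in\mathcal H}\Big\{\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\gamma\|f\|_K^2\Big\}.\tag{1.1}$$

Here $\mathcal H$ is the reproducing kernel Hilbert space of a kernel $K$ with $\kappa^2=\sup_xK(x,x)<\infty$. We take $\mathcal H$ to be separable and to consist of Borel functions, so that $K_x=K(x,\cdot)$ is a random vector. We assume neither continuity of $K$ nor compactness of $X$.

Write $L_Kf=\int f(x)K_x\,d\rho_X(x)$. For $0<r\le1$, let $\mathcal P_r$ be the class of all $\rho$ such that

$$\sigma^2:=E(y-f_\rho(x))^2<\infty,\qquad f_\rho=L_K^rg\quad\text{with}\quad R:=\|g\|_\rho<\infty .$$

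Sun and Wu [20, Theorem 1.1] proved that on this class (1.1) has error $O(m^{-r/(2r+2)})$ in probability, for a choice of $\gamma$ that depends on $r$.

The best exponent is now known to be $r/(2r+1)$. It was obtained for $r\le1/2$ by Zhang [25], and for $r\ge1/2$ and bounded outputs by Smale and Zhou [18]. The closest result to ours is [21, Theorem 1], which gives $E\|f_{m,\gamma}-f_\rho\|_\rho^2=O(m^{-2r/(2r+1)})$ for all $0<r\le1$ under finite variance. The faster rates of [3, 7, 24] use assumptions on the spectrum and a Bernstein condition on the noise.

These bounds concern one sample size at a time. Exponential tail bounds give almost sure rates through the Borel–Cantelli lemma, at the cost of a power of $\log m$; see also [22] for an online algorithm. In the same way, the heavy-tailed bounds of Mollenhauer, Mücke, Meunier and Gretton [15] give $(\log m/m)^{r/(2r+1)}$ when $r\ge1/2$ and a conditional noise moment of order greater than four is bounded. With finite variance alone this argument gives nothing, since the mean square bounds are not summable.

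Our first theorem shows that neither extra moments nor logarithms are needed. An *algorithm* is any sequence of maps $(z_1,\dots,z_m)\mapsto\hat f_m$ with each $\hat f_m(x)$ measurable. It has *almost sure rate* $\alpha=(\alpha_m)$ on $\mathcal P_r$ if, for every $\rho\in\mathcal P_r$,

$$\limsup_{m\to\infty}\|\hat f_m-f_\rho\|_\rho/\alpha_m<\infty\quad\text{with probability one.}$$

**Theorem 1.1.** *Let $0<r\le1$, $\rho\in\mathcal P_r$ and $\gamma_m=m^{-1/(2r+1)}$. With $C$ depending only on $r$ and $\kappa$,*

$$E\Big[\sup_{m\ge1}\,m^{\frac{2r}{2r+1}}\|f_{m,\gamma_m}-f_\rho\|_\rho^2\Big]\le C(\sigma^2+R^2).\tag{1.2}$$

*If $r<1$, then moreover*

$$\|f_{m,\gamma_m}-f_\rho\|_\rho=o\big(m^{-\frac r{2r+1}}\big)\quad\text{almost surely.}$$

*If $\dim\mathcal H=\infty$, no algorithm has an almost sure rate $\alpha_m=o(m^{-r/(2r+1)})$ on $\mathcal P_r$.*

So the little-$o$ cannot be replaced by any faster sequence common to the class. Because the supremum is inside the expectation, (1.2) also covers sample sizes chosen after seeing the data.

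Next we remove the knowledge of $r$. Data-driven choices of $\gamma$ have been studied by hold-out for bounded outputs [4], and by the balancing principle for light-tailed noise [1, 5, 16]. The upper bound of [16], at a fixed sample size, contains an iterated logarithm. We show exactly when such a factor is necessary on $\mathcal P_r$.

Call $\varphi:[0,\infty)\to[1,\infty)$ a *gauge* if it is nondecreasing and $\varphi(2t)\le c_\varphi\varphi(t)$ for a constant $c_\varphi$. A gauge grows at most polynomially. Let $\mathcal N(B,\epsilon)$ be the least number of closed intervals of length $\epsilon$ covering $B$.

**Theorem 1.2.** *Let $\dim\mathcal H=\infty$, let $A\subset(0,1]$ be any set, and let $\varphi$ be a gauge. The following are equivalent.*

*(a) Some algorithm has almost sure rate $(\varphi(\log m)/m)^{r/(2r+1)}$ on $\mathcal P_r$ for every $r\in A$.*

*(b) Algorithm (1.1), with a data-driven choice of $\gamma$, has this property.*

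*(c) $A$ is covered by countably many sets $A_n\subset(0,1]$, each satisfying $\log\mathcal N(A_n,1/q)=O(\varphi(q))$ as $q\to\infty$.*

The next theorem records the main cases and contrasts them with convergence in probability.

**Theorem 1.3.** *(i) There is a data-driven $\hat\gamma_m$ such that, for all $r\in(0,1]$ and $\rho\in\mathcal P_r$,*

$$\|f_{m,\hat\gamma_m}-f_\rho\|_\rho=O\big(m^{-\frac r{2r+1}}\big)\quad\text{in probability.}$$

*(ii) For each countable $A\subset(0,1]$ there is a data-driven $\hat\gamma_m$ for which (1.1) has almost sure rate $m^{-r/(2r+1)}$ on $\mathcal P_r$ for all $r\in A$, and almost sure rate $(\log\log m/m)^{r/(2r+1)}$ for all $r\in(0,1]$.*

*(iii) Let $\dim\mathcal H=\infty$ and take any algorithm. The set of $r$ for which it has almost sure rate $m^{-r/(2r+1)}$ on $\mathcal P_r$ is countable. The set of $r$ for which it has some almost sure rate $\alpha_m=o((\log\log m/m)^{r/(2r+1)})$ on $\mathcal P_r$ has Hausdorff dimension zero.*

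The rules do not use $r$, $R$, $\sigma$ or $\kappa$. For each fixed $\rho$ and $r<1$, their error bounds hold with $o$ in place of $O$. They are designed for the asymptotic question, and their constants are not tuned for practice.

The lower bounds are proved in Section 2. They establish the following.

**Claim 1:** On $\mathcal P_r$, all kernels of infinite rank have the same optimal almost sure rates. Smoothness of the kernel does not help.

Our examples have Gaussian noise whose conditional variance is integrable but unbounded. We claim no lower bound for bounded conditional variance. Related phenomena are the logarithmic price of adaptation in pointwise estimation [2, 12], and the iterated logarithms in adaptive testing [19], sequential testing [6] and time-uniform parametric estimation [11].

The upper bounds are proved in Section 4, using the operator estimates of Section 3. Their mechanism is as follows.

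**Claim 2:** The operators $\sqrt\gamma L_K^{1/2}(L_K+\gamma)^{-1}$ are square summable over dyadic $\gamma$. A union bound over regularization scales is therefore free. One pays only for the number of dyadic sample sizes at which the same scale is used.

## 2 Limits of almost sure learning

In this section $\dim\mathcal H=\infty$. We combine a gliding hump construction, in the spirit of the individual lower bounds of [9, Chapter 3], with a change of measure on disjoint events, an idea from sequential testing (compare [6]).

Choose $u_0,u_1,\dots\in X$ with $K_{u_0},K_{u_1},\dots$ linearly independent. Their Gram matrices are invertible. So for $n\ge1$ there is $\chi_n=\sum_{i=0}^na_{in}K_{u_i}$ with $\chi_n(u_i)=0$ for $i<n$ and $\chi_n(u_n)=1$. Put

$$\Gamma_n=\max\Big\{\sqrt2\|\chi_n\|_\infty,\ \Big(\sum_ia_{in}^2\Big)^{1/2}\Big\}\ge1,\qquad b_n=2^{-n}/\Gamma_n .$$

**Example 1.** A *word* $w$ is a finite or infinite sequence of rational pairs $(p_n,\theta_n)$, $n\ge1$, with $0<p_n\le p_{n-1}/2$, where $p_0=1/2$. There are countably many finite words. The letter $(p_n,\theta_n)$ is *$r$-admissible* if $|\theta_n|\le b_np_n^{r-1/2}$.

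A word defines a distribution $\rho_w$. For each letter, $x=u_n$ with probability $p_n$, and then $y$ is Gaussian with variance $2^{-n}/p_n$ and mean

$$f_w(u_n)=\sum_{i=1}^n\theta_i\chi_i(u_n).$$

The remaining probability, at least $1/2$, is placed at $(u_0,0)$. We write $P_w$ for the law of an infinite sample from $\rho_w$.

**Lemma 2.1.** *If all letters of an infinite word $w$ are $r$-admissible, then $\rho_w\in\mathcal P_r$.*

*Proof.* The noise variance is $\sum_n2^{-n}=1$. Let $g_n(u_i)=a_{in}/\rho_X(\{u_i\})$ for $i\le n$, and $g_n=0$ elsewhere. Then

$$L_Kg_n=\chi_n,\qquad \|g_n\|_\rho^2\le\Gamma_n^2/p_n,\qquad\|\chi_n\|_\rho^2\le2p_n\|\chi_n\|_\infty^2\le\Gamma_n^2p_n .$$

Hölder's inequality in the spectral representation gives

$$\|L_K^{1-r}g_n\|_\rho\le\|\chi_n\|_\rho^{1-r}\|g_n\|_\rho^r\le\Gamma_np_n^{1/2-r}.$$

Thus $g=\sum_n\theta_nL_K^{1-r}g_n$ has norm at most $1$, and $L_K^rg=\sum_n\theta_n\chi_n$ is the regression function. □

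Fix an algorithm. Let $w$ have length $n-1$ and let $N$ be a positive integer. We say that $(w,N)$ *controls* $(r,\alpha)$ if $r\ge1/N$ and

$$P_{w'}\big\{\sqrt p\,|\hat f_m(u_n)-f_{w'}(u_n)|\le N\alpha_m\ \text{ for all }m\ge N\big\}\ge\tfrac34\tag{2.1}$$

for every word $w'$ obtained by appending to $w$ an $r$-admissible letter $(p,\theta)$ with $p\le1/N$.

**Lemma 2.2.** *If the algorithm has almost sure rate $\alpha$ on $\mathcal P_r$, then some pair $(w,N)$ controls $(r,\alpha)$.*

*Proof.* Suppose that no pair does. Start with the empty word $w_0$ and $M_0=1$. Given $w_{n-1}$ and $M_{n-1}$, take an integer $N_n\ge\max\{n,1/r,16M_{n-1}\}$. Then (2.1) fails for some $r$-admissible extension $w_n$ with $p_n\le1/N_n$. Hence, for some finite $M_n$, the event

$$H_n=\big\{\sqrt{p_n}\,|\hat f_m(u_n)-f_{w_n}(u_n)|>n\alpha_m\ \text{ for some }n\le m\le M_n\big\}$$

has $P_{w_n}(H_n)>1/4$.

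The resulting infinite word $w$ has $\rho_w\in\mathcal P_r$ by Lemma 2.1, and $f_w(u_i)=f_{w_n}(u_i)$ for $1\le i\le n$. The total variation distance between $\rho_w$ and $\rho_{w_n}$ is at most

$$\sum_{i>n}p_i\le2p_{n+1}\le\frac1{8M_n}.$$

Since $H_n$ depends on $M_n$ observations, $P_w(H_n)\ge1/8$. So infinitely many $H_n$ occur with probability at least $1/8$. On $H_n$ we have $\|\hat f_m-f_w\|_{\rho_w}>n\alpha_m$ for some $m\ge n$. This contradicts the assumed rate. □

Now fix $(w,N)$, with $w$ of length $n-1$, and write $b=b_n$. Take an integer $q$ so large that

$$p:=2^{-q}\le\min\{1/N,\ p_{n-1}/2\}.$$

Let $P_\theta$ be the law for $w$ followed by $(p,\theta)$, and put $\hat\theta_m=\hat f_m(u_n)-\sum_{i<n}\theta_i\chi_i(u_n)$. The error in (2.1) is then $\sqrt p\,|\hat\theta_m-\theta|$.

For each $r$, choose a rational $\theta(r)$ with $bp^r/2\le\sqrt p\,\theta(r)\le bp^r$. The letter $(p,\theta(r))$ is $r$-admissible. The distributions for $\theta(r)$ and for $0$ differ only in the mean at $u_n$. Their Kullback–Leibler divergence on $m$ observations is therefore

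$$\mathrm{KL}_m(P_{\theta(r)},P_0)=m\,2^{n-1}p^2\theta(r)^2\le\tfrac14mp^{2r+1}.\tag{2.2}$$

**Proposition 2.3.** *No algorithm has an almost sure rate $\alpha_m=o(m^{-r/(2r+1)})$ on $\mathcal P_r$.*

*Proof.* Otherwise take $(w,N)$ from Lemma 2.2 and let $m=\lfloor p^{-(2r+1)}\rfloor$. For large $q$ we have $m\ge N$ and $N\alpha_m\le bp^r/5$. By (2.1), the event $\{\sqrt p\,|\hat\theta_m|>bp^r/4\}$ has probability at least $3/4$ under $P_{\theta(r)}$ and at most $1/4$ under $P_0$. By (2.2) and Pinsker's inequality, these probabilities differ by at most $\sqrt{1/8}<1/2$, a contradiction. □

The next lemma bounds the number of smoothness indices that one pair can control.

**Lemma 2.4.** *With $(w,N)$ and $q$ as above, let $G=(5N/b)^{N+2}$ and $1\le\ell\le2^q/(2G)$. Let $B\subset(0,1]$. Suppose that for each $r\in B$ the pair $(w,N)$ controls $(r,\alpha^{(r)})$, where*

$$\alpha^{(r)}_m\le(\ell/m)^{r/(2r+1)}\qquad\text{for }2^q\le m\le2^{4q}.$$

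*Then $\mathcal N(B,1/q)\le10e^{2G\ell}$.*

*Proof.* Let $r_1<\dots<r_d$ be points of $B$ with gaps at least $5/q$. Put

$$m_i=\lceil G\ell p^{-(2r_i+1)}\rceil\in[2^q,2^{4q}],$$

$$F_i=\{\sqrt p\,|\hat\theta_{m_i}|>bp^{r_i}/4\},\qquad E_i=F_i\setminus\bigcup_{l<i}F_l .$$

The events $E_i$ are disjoint, $E_i$ depends on the first $m_i$ observations, and $m_i\ge N$. For $l\le i$, since $\ell\le m_l$ and $r_i\ge r_l\ge1/N$,

$$N\alpha^{(r_i)}_{m_l}\le N(\ell/m_l)^{r_l/(2r_l+1)}\le NG^{-1/(N+2)}p^{r_l}=bp^{r_l}/5 .$$

Consider the event in (2.1) for $r_i$ and $\theta(r_i)$. On it,

$$\sqrt p\,|\hat\theta_{m_i}|\ge(\tfrac12-\tfrac15)bp^{r_i},\qquad \sqrt p\,|\hat\theta_{m_l}|\le bp^{r_i}+\tfrac15bp^{r_l}\le(\tfrac1{32}+\tfrac15)bp^{r_l}\quad(l<i).$$

So $E_i$ occurs, and $P_{\theta(r_i)}(E_i)\ge3/4$. The data processing inequality and (2.2) give

$$\tfrac34\log\frac1{P_0(E_i)}-\log2\le\mathrm{KL}_{m_i}(P_{\theta(r_i)},P_0)\le\tfrac12G\ell .$$

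Hence $P_0(E_i)\ge e^{-2G\ell}$, and disjointness forces $d\le e^{2G\ell}$. For a maximal separated set, the intervals of length $10/q$ centred at the $r_i$ cover $B$. □

**Proposition 2.5.** *In Theorem 1.2, (a) implies (c). Moreover, Theorem 1.3(iii) holds.*

*Proof.* Assume (a). By Lemma 2.2, $A$ splits into countably many sets $B$, each controlled by one pair $(w,N)$. For large $q$, Lemma 2.4 applies with $\ell=\varphi(4q)\le c_\varphi^2\varphi(q)$. This gives (c). If $\varphi\equiv1$, each $B$ has bounded covering numbers and is finite. This proves the first assertion of Theorem 1.3(iii).

For the second, choose a rate $\alpha^{(r)}$ for each $r$ in the set, and split the set by $(w,N)$ as before. Fix one part $B$ and $\epsilon>0$. Then $B$ is the union over $m_0$ of the sets

$$B_{m_0}=\big\{r\in B:\ \alpha_m^{(r)}\le(\epsilon\log\log m/m)^{r/(2r+1)}\text{ for all }m\ge m_0\big\}.$$

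Lemma 2.4 with $\ell=\epsilon\log(4q)$ gives $\mathcal N(B_{m_0},1/q)\le10(4q)^{2G\epsilon}$ for large $q$. So each $B_{m_0}$, and hence $B$, has Hausdorff dimension at most $2G\epsilon$. Let $\epsilon\to0$ and take the countable union over the parts. □

## 3 Estimates for the integral operator $L_K$

We use the following facts from [20, Section 3]. The operator $L_K$ is positive on $L^2_{\rho_X}$ and on $\mathcal H$. On $\mathcal H$ it equals $E(K_x\otimes K_x)$, and $\|f\|_\rho=\|L_K^{1/2}f\|_K$. If $\phi_i$ are its orthonormal eigenfunctions in $L^2_{\rho_X}$ with eigenvalues $\lambda_i>0$, then the $\sqrt{\lambda_i}\phi_i$ are orthonormal in $\mathcal H$.

On $\mathcal H$ define

$$\Psi_\gamma=\sqrt\gamma\,L_K^{1/2}(L_K+\gamma)^{-1},\qquad T_m=\frac1m\sum_{i=1}^mK_{x_i}\otimes K_{x_i}.$$

**Proposition 3.1.** *For $f\in\mathcal H$ and $\gamma/2\le\gamma'\le\gamma$,*

$$\|\Psi_\gamma f\|_K\le\tfrac12\|f\|_K,\qquad\|\Psi_{\gamma'}f\|_K\le\sqrt2\|\Psi_\gamma f\|_K,\qquad\sum_{j\ge0}\|\Psi_{2^{-j}}f\|_K^2\le4\|f\|_K^2 .$$

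From now on, for $m\ge2$ we write

$$k=\lceil\log_2m\rceil,\qquad\mu=k^42^{-k}.$$

We need a norm on $\mathcal H$ and its empirical version,

$$\|f\|_{(m)}^2=\|f\|_\rho^2+\mu\|f\|_K^2,\qquad|f|_m^2=\frac1m\sum_{i=1}^mf(x_i)^2+\mu\|f\|_K^2 .$$

They are comparable on the event

$$\Omega_m=\Big\{\big\|(L_K+\mu)^{-1/2}(T_m-L_K)(L_K+\mu)^{-1/2}\big\|\le\frac1{2k}\Big\}.$$

**Proposition 3.2.** *There are numbers $\pi_m$, depending only on $m$ and $\kappa$, such that $P(\Omega_m^c\mid z_1)\le\pi_m$ and $\sum_mm^2\pi_m<\infty$.*

**Proposition 3.3.** *On $\Omega_m$, every $f\in\mathcal H$ satisfies $\frac12\|f\|_{(m)}\le|f|_m\le2\|f\|_{(m)}$ and, for all $\gamma\ge k^2\mu$,*

$$\sqrt\gamma\,\|(T_m+\gamma)^{-1}f\|_{(m)}\le\|\Psi_\gamma f\|_K+\frac2k\|f\|_K .$$

The last bound expands the empirical resolvent about the population one, as is done for instance in [13]. It is essential that the leading term keeps the factor $L_K^{1/2}$. The usual majorant $\sqrt\gamma(L_K+\gamma)^{-1/2}$ is not square summable over dyadic $\gamma$.

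The three propositions are proved in the Appendix.

## 4 Almost sure rates for regularized least squares

Fix $\rho\in\mathcal P_r$. We begin with the approximation error. Put

$$f_\gamma=(L_K+\gamma)^{-1}L_Kf_\rho\in\mathcal H,\qquad h_\gamma=f_\rho-f_\gamma,\qquad D(\gamma)=\|h_\gamma\|_\rho .$$

The following estimates are standard; compare [20, Proposition 4.1].

**Proposition 4.1.** *The function $D$ is nondecreasing and $D(\gamma)\le R\gamma^r$. If $r<1$, then $D(\gamma)=o(\gamma^r)$ as $\gamma\to0$. Moreover $\|\partial_\gamma h_\gamma\|_\rho\le D(\gamma)/\gamma$, and for $\gamma'\le\gamma$,*

$$\|f_{\gamma'}-f_\gamma\|_\rho^2+\gamma'\|f_{\gamma'}-f_\gamma\|_K^2\le D(\gamma)^2 .\tag{4.1}$$

*Proof.* Write $f_\rho=\sum_ic_i\phi_i$, so that $\sum_ic_i^2\lambda_i^{-2r}\le R^2$. The coefficients of $h_\gamma$ are $c_i\gamma/(\lambda_i+\gamma)$, and those of $\partial_\gamma h_\gamma$ are $c_i\lambda_i/(\lambda_i+\gamma)^2$. This gives the monotonicity and the derivative bound.

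The quotient $\gamma^{1-r}\lambda_i^r/(\lambda_i+\gamma)$ is at most $1$, and it tends to $0$ with $\gamma$ if $r<1$. Dominated convergence gives the claims on the size of $D$.

Finally, the left side of (4.1) equals

$$\sum_ic_i^2\,\frac{(\gamma-\gamma')^2}{(\lambda_i+\gamma)^2}\cdot\frac{\lambda_i}{\lambda_i+\gamma'}\le D(\gamma)^2.\qquad□$$

For the sample error we introduce two $\mathcal H$-valued martingales,

$$S_m=\sum_{i=1}^m(y_i-f_\rho(x_i))K_{x_i},\qquad U_m(\gamma)=\sum_{i=1}^m\big(h_\gamma(x_i)K_{x_i}-L_Kh_\gamma\big).$$

Since $L_Kh_\gamma=\gamma f_\gamma$, the normal equations for (1.1) give the identity used in [18, 20]:

$$f_{m,\gamma}-f_\gamma=\frac1m(T_m+\gamma)^{-1}\big(S_m+U_m(\gamma)\big).\tag{4.2}$$

For $j\ge0$ and $k\ge1$, put $v_j=E\|\Psi_{2^{-j}}S_1\|_K^2$ and

$$Z_{jk}=2^{-k/2}\max_{m\le2^k}\|\Psi_{2^{-j}}S_m\|_K,\qquad Y_k=k^{-1}2^{-k/2}\max_{m\le2^k}\|S_m\|_K,$$

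$$V_{jk}=2^{-k/2}\max_{m\le2^k}\ \sup_{2^{-j-1}\le\gamma\le2^{-j}}\|U_m(\gamma)\|_K .$$

**Proposition 4.2.** *On $\Omega_m$, if $2^{-j-1}\le\gamma\le2^{-j}$ and $\gamma\ge k^62^{-k}$, then*

$$\sqrt{m\gamma}\,\|f_{m,\gamma}-f_\gamma\|_{(m)}\le5(Z_{jk}+Y_k+V_{jk}).\tag{4.3}$$

*Furthermore,*

$$EZ_{jk}^2\le4v_j,\qquad\sum_jv_j\le4\kappa^2\sigma^2,\qquad EY_k^2\le\frac{4\kappa^2\sigma^2}{k^2},\qquad EV_{jk}^2\le12\kappa^2R^24^{-rj}.\tag{4.4}$$

*Proof.* By (4.2) and Propositions 3.1 and 3.3, the left side of (4.3) is at most

$$m^{-1/2}\Big(\sqrt2\|\Psi_{2^{-j}}S_m\|_K+\frac2k\|S_m\|_K+3\|U_m(\gamma)\|_K\Big).$$

Since $m>2^{k-1}$, this gives (4.3). The first three bounds in (4.4) follow from Doob's $L^2$ inequality and Proposition 3.1.

For the last bound, note that $\gamma\mapsto f_\gamma$ is continuously differentiable in $\mathcal H$. So the supremum in $V_{jk}$ is at most

$$\|U_m(2^{-j})\|_K+\int_{2^{-j-1}}^{2^{-j}}\|\partial_\gamma U_m(\gamma)\|_K\,d\gamma .$$

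The derivative is a martingale of the same form, with $\partial_\gamma h_\gamma$ in place of $h_\gamma$. The inequalities of Doob and Minkowski, with Proposition 4.1, give

$$(EV_{jk}^2)^{1/2}\le2\kappa(1+\log2)D(2^{-j}).\qquad□$$

*Proof of Theorem 1.1.* Let $\Delta_m=\sqrt{m\gamma_m}\,\|f_{m,\gamma_m}-f_{\gamma_m}\|_\rho$. Since $\sqrt{m\gamma_m}=m^{r/(2r+1)}=\gamma_m^{-r}$,

$$m^{r/(2r+1)}\|f_{m,\gamma_m}-f_\rho\|_\rho\le\Delta_m+\gamma_m^{-r}D(\gamma_m).$$

By Proposition 4.1, it suffices to show that $E\sup_m\Delta_m^2\le C(\sigma^2+R^2)$ and that $\Delta_m\to0$ almost surely.

Choose $m_0=m_0(r)\ge2$ with $\gamma_m\ge k^62^{-k}$ for all $m\ge m_0$. Let $\Omega_m'=\Omega_m$ for $m\ge m_0$, and $\Omega'_m=\emptyset$ otherwise. Put $j(m)=\lfloor\log_2m/(2r+1)\rfloor$, and let $\Pi$ be the set of pairs $(j(m),k(m))$, $m\ge2$. Since $2r+1\le3$, each $j$ occurs in at most four pairs. By (4.4),

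$$E\Big[\sum_{(j,k)\in\Pi}(Z_{jk}^2+V_{jk}^2)+\sum_kY_k^2\Big]\le C(\sigma^2+R^2).$$

In particular, the terms of these series tend to zero almost surely. By (4.3), both claims hold for $\Delta_m1_{\Omega'_m}$.

To treat the complement, write $S_m+U_m(\gamma_m)=\sum_{i\le m}\zeta_i$, where $\zeta_i$ is a function of $z_i$ and $E\|\zeta_i\|_K^2\le\kappa^2(\sigma^2+R^2)$. By (4.2),

$$\Delta_m^2\le\kappa^2\gamma_m^{-1}\sum_{i\le m}\|\zeta_i\|_K^2 .$$

The event $\Omega_m$ is symmetric in the observations, and $\gamma_m^{-1}\le m$. So Proposition 3.2 gives

$$\sum_mE\big[\Delta_m^2(1-1_{\Omega'_m})\big]\le\kappa^4(\sigma^2+R^2)\Big(m_0^3+\sum_mm^2\pi_m\Big).$$

This proves both claims for the remaining part. The last assertion of the theorem is Proposition 2.3. □

When $r$ is unknown, one scale $j$ must be used for many values of $k$. The following weighted form of Kolmogorov's inequality measures the cost. Assigning weights to geometric time blocks is the familiar stitching device; see [10].

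**Lemma 4.3.** *Let $W_1,W_2,\dots$ be independent, identically distributed, centred vectors in a separable Hilbert space, with $v=E\|W_1\|^2<\infty$. Let $t_k\ge1$ satisfy $\sum_{k\ge1}e^{-t_k^2}\le1$. Then, for every $\epsilon>0$,*

$$P\Big\{\sup_{k\ge1}\ \frac{\max_{m\le2^k}\|W_1+\dots+W_m\|}{2^{k/2}\,t_k}>\epsilon\Big\}\le\frac{192\,v}{\epsilon^2}.$$

The proof is in the Appendix.

We select $\gamma$ by a rule of Goldenshluger–Lepski type [8], using an empirical norm as in [1, 5]. Fix finite weights $t_{jk}\ge1$. For a sample of size $m$, let

$$J_k=\{j\in\mathbb N:\ k/4\le j\le k-6\log_2k\},\qquad\beta_j=t_{jk}\sqrt{2^j/m},$$

$$\hat B_j=\max_{l\in J_k,\ l\ge j}\Big(|f_{m,2^{-j}}-f_{m,2^{-l}}|_m-\beta_l\Big)_+ .$$

Define

$$\hat\gamma_m=2^{-\hat\jmath},\qquad\hat\jmath=\text{the smallest minimizer of }\hat B_j+\beta_j\text{ over }J_k.\tag{4.5}$$

For the finitely many $m$ for which $J_k$ is empty or undefined, set $\hat\gamma_m=1$.

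**Proposition 4.4.** *With probability tending to one,*

$$\|f_{m,\hat\gamma_m}-f_\rho\|_\rho\le7\min_{j\in J_k}\big\{D(2^{-j})+\beta_j\big\}.\tag{4.6}$$

*Suppose in addition that*

$$\sum_{k\ge1}e^{-t_{jk}^2}\le1\qquad\text{for every }j\ge1.\tag{4.7}$$

*Then almost surely (4.6) holds for all large $m$.*

*Proof.* Let

$$\Xi_k=Y_k+\max_{j\in J_k}\big(Z_{jk}/t_{jk}+V_{jk}\big).$$

We first show that (4.6) holds on $\Omega_m\cap\{\Xi_k\le1/10\}$. On this event, (4.3) gives

$$\|f_{m,2^{-l}}-f_{2^{-l}}\|_{(m)}\le\beta_l/2\qquad\text{for all }l\in J_k.$$

Fix $j\in J_k$ and write $D_j=D(2^{-j})$. For $l\ge j$ in $J_k$ we have $\mu\le2^{-l}$. So (4.1) and Proposition 3.3 give

$$|f_{m,2^{-j}}-f_{m,2^{-l}}|_m\le2D_j+\beta_j+\beta_l .$$

Therefore $\hat B_{\hat\jmath}+\beta_{\hat\jmath}\le\hat B_j+\beta_j\le2D_j+2\beta_j$.

If $\hat\jmath\ge j$, the error is at most $D_j+\beta_{\hat\jmath}/2\le2D_j+\beta_j$. If $\hat\jmath<j$, comparison with $f_{m,2^{-j}}$ bounds the error by

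$$2(\hat B_{\hat\jmath}+\beta_j)+D_j+\beta_j/2\le5D_j+7\beta_j .$$

This proves (4.6) on the stated event.

By (4.4),

$$E\,\Xi_k^2\le3EY_k^2+3\sum_{j\ge k/4}\big(4v_j+12\kappa^2R^24^{-rj}\big)\longrightarrow0 .$$

Together with Proposition 3.2, this proves the first assertion.

Now assume (4.7). For every $\epsilon>0$, Lemma 4.3 gives

$$\sum_{j\ge1}P\Big\{\sup_kZ_{jk}/t_{jk}>\epsilon\Big\}\le192\,\epsilon^{-2}\sum_jv_j<\infty .$$

So $\sup_kZ_{jk}/t_{jk}\to0$ almost surely as $j\to\infty$. By (4.4), the sum $\sum_kY_k^2+\sum_j\sum_{k\le4j}V_{jk}^2$ has finite expectation. Since $j\ge k/4$ on $J_k$, it follows that $\Xi_k\to0$ almost surely. Finally, $\Omega_m$ holds for all large $m$, by Proposition 3.2 and the Borel–Cantelli lemma. □

It remains to evaluate the minimum in (4.6). For a gauge $\varphi$ and an integer $s\ge0$, put

$$j_s(k)=\Big\lceil\frac{k-\log_2\varphi(k)}{2r+1}\Big\rceil-s .$$

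Since $j_s(k)/k\to1/(2r+1)\in[1/3,1)$, we have $j_s(k)\in J_k$ for large $k$.

**Corollary 4.5.** *Suppose there is a constant $C$ such that, for each $s$, we have $t_{j_s(k),k}^2\le C(s+1)\varphi(k)$ for all large $k$. Then the right side of (4.6) is $O\big((\varphi(\log m)/m)^{r/(2r+1)}\big)$. If $r<1$, the same holds with $o$.*

*Proof.* Put $\gamma_*=(\varphi(k)2^{-k})^{1/(2r+1)}$. By the doubling property, $\gamma_*^r$ is of the stated order. For $j=j_s(k)$ we have $2^{s-1}\gamma_*\le2^{-j}\le2^s\gamma_*$. Hence, for large $k$,

$$\beta_j^2\le4C(s+1)2^{-s}\gamma_*^{2r},\qquad D(2^{-j})\le D(2^s\gamma_*).$$

Taking $s=0$ gives the first claim. If $r<1$, then $D(2^s\gamma_*)=o(\gamma_*^r)$ for each fixed $s$. Letting $m\to\infty$ and then $s\to\infty$ gives the second. □

*Proof of Theorem 1.2.* Clearly (b) implies (a), and (a) implies (c) by Proposition 2.5.

Assume (c). Choose $C_n\ge0$ such that $\mathcal N(A_n,1/j)\le e^{C_n\varphi(j)}$ for all integers $j\ge1$. For positive integers $j,n,d$, let

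$$I(j,n,d)=\big\{k\in\mathbb N:\ |k-(2r+1)j-\log_2\varphi(j)|\le d\ \text{ for some }r\in A_n\big\}.$$

Values of $r$ in an interval of length $1/j$ contribute at most $2d+3$ integers. So this set has at most $(2d+3)e^{C_n\varphi(j)}$ elements. Define

$$t_{jk}^2=\min\Big(\{2\log(k+1)\}\cup\big\{(C_n+n+d+2)\varphi(j):\ k\in I(j,n,d)\big\}\Big).\tag{4.8}$$

Then $t_{jk}\ge1$, and (4.7) holds because

$$\sum_ke^{-t_{jk}^2}\le\sum_{k\ge1}(k+1)^{-2}+\sum_{n,d\ge1}(2d+3)e^{-n-d-2}<0.65+0.29 .$$

Let $r\in A_n$ and $j=j_s(k)$, with $k$ large. Since $j\le k\le4j$, we have $\varphi(j)\le\varphi(k)\le c_\varphi^2\varphi(j)$. Hence $k\in I(j,n,d)$ for $d=3(s+1)+\lceil2\log_2c_\varphi\rceil$. Thus $t_{jk}^2\le C(s+1)\varphi(k)$, with $C$ independent of $s$. Proposition 4.4 and Corollary 4.5 show that the rule (4.5) satisfies (b). □

*Proof of Theorem 1.3.* For (i), take $t_{jk}\equiv1$. Apply the first assertion of Proposition 4.4, and Corollary 4.5 with $\varphi\equiv1$.

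For (ii), take the weights (4.8) with $\varphi\equiv1$ and with singletons $A_n$ covering $A$. The preceding argument, which did not use $\dim\mathcal H=\infty$, gives the rate for $r\in A$. Since $t_{jk}^2\le2\log(k+1)$, Corollary 4.5 also applies to every $r\in(0,1]$ with the gauge $\log(e+t)$.

Part (iii) was proved in Proposition 2.5. □

## Appendix: Proofs

*Proof of Proposition 3.1.* The operator $\Psi_\gamma$ is the function $\psi_\gamma(t)=\sqrt{\gamma t}/(t+\gamma)$ of $L_K$. We have $\psi_\gamma\le1/2$, and $\psi_{\gamma'}\le\sqrt{\gamma/\gamma'}\,\psi_\gamma$ for $\gamma'\le\gamma$. Also $\psi_\gamma(0)=0$, and for $t>0$,

$$\sum_j\psi_{2^{-j}}(t)^2\le\sum_{j\in\mathbb Z}\min\{2^jt,(2^jt)^{-1}\}\le4 .$$

The spectral theorem gives the three claims. □

*Proof of Proposition 3.2.* We use the Bernstein inequality with intrinsic dimension, due to Minsker [14], in the form of [23, Theorem 7.7.1]. Let $X_i$ be finitely many independent, centred, self-adjoint Hilbert–Schmidt operators with

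$$\|X_i\|\le b,\qquad\Big\|\sum EX_i^2\Big\|\le v,\qquad\operatorname{tr}\sum EX_i^2\le dv .$$

Then, for $u\ge\sqrt v+b/3$,

$$P\Big\{\Big\|\sum X_i\Big\|>u\Big\}\le8(d+1)\exp\Big(-\frac{u^2}{2v+2bu/3}\Big).$$

To obtain this from the matrix statement, compress to increasing finite-dimensional subspaces, add a rank-one term to raise the norm of the variance bound to $v$, and treat both signs.

Let $\omega_i=(L_K+\mu)^{-1/2}K_{x_i}$ and $X_i=(\omega_i\otimes\omega_i-E\,\omega_i\otimes\omega_i)/m$. Then $\Omega_m=\{\|\sum_{i\le m}X_i\|\le1/(2k)\}$. We have $\|\omega_i\|_K^2\le\kappa^2/\mu$ and $\|E\,\omega_i\otimes\omega_i\|\le1$. So we may take

$$b=v=\frac{\kappa^2}{m\mu}\le\frac{2\kappa^2}{k^4},\qquad d=\frac{\kappa^2}{\mu}\le\kappa^22^k .$$

Put $u=1/(4k)$. For $k\ge k_0(\kappa)$ we have $\|X_1\|\le u$ and $u\ge\sqrt v+b/3$. Applying the inequality to $X_2,\dots,X_m$ gives

$$P(\Omega_m^c\mid z_1)\le8(\kappa^22^k+1)\exp\Big(-\frac{k^2}{96\kappa^2}\Big)=:\pi_m .$$

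For smaller $k$, put $\pi_m=1$. The sequence $\pi_m$ decays faster than any power of $m$. □

*Proof of Proposition 3.3.* On $\Omega_m$,

$$\big||f|_m^2-\|f\|_{(m)}^2\big|=|\langle(T_m-L_K)f,f\rangle_K|\le\tfrac12\|f\|_{(m)}^2 .$$

This gives the first claim. For the second, let $\Theta=(L_K+\gamma)^{-1/2}(T_m-L_K)(L_K+\gamma)^{-1/2}$. Since $\gamma\ge\mu$, we have $\|\Theta\|\le1/(2k)$, and so $\|(I+\Theta)^{-1}-I\|\le1/k$. The identity

$$(T_m+\gamma)^{-1}=(L_K+\gamma)^{-1}+(L_K+\gamma)^{-1/2}\big[(I+\Theta)^{-1}-I\big](L_K+\gamma)^{-1/2}$$

then yields

$$\sqrt\gamma\,\|(T_m+\gamma)^{-1}f\|_\rho\le\|\Psi_\gamma f\|_K+\|f\|_K/k .$$

Also

$$\sqrt{\gamma\mu}\,\|(T_m+\gamma)^{-1}f\|_K\le\sqrt{\mu/\gamma}\,\|f\|_K\le\|f\|_K/k .$$

Adding the two bounds finishes the proof. □

*Proof of Lemma 4.3.* We may assume $0<v\le\epsilon^2/8$. In this proof write $S_m=W_1+\dots+W_m$, and put

$$a_m=\epsilon\min\{2^{k/2}t_k:\ k\ge1,\ 2^k\ge m\}\ge\epsilon\sqrt m .$$

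The event in the lemma is that $\|S_m\|>a_m$ for some $m$.

**Step 1.** Let $(W_i')$ be an independent copy of $(W_i)$, with partial sums $S_m'$. Chebyshev's inequality gives $P\{\|S_m'\|\le a_m/2\}\ge1/2$ for each $m$. Splitting according to the first $m$ with $\|S_m\|>a_m$, we obtain

$$P\{\exists m:\|S_m\|>a_m\}\le2P\{\exists m:\|S_m-S'_m\|>a_m/2\}.\tag{A.1}$$

By symmetry, we may replace $S_m-S_m'$ by $\sum_{i\le m}\delta_i\tilde W_i$, where $\tilde W_i=W_i-W_i'$ and the $\delta_i$ are independent random signs.

**Step 2.** Put

$$M=\sup_n\frac1n\sum_{i\le n}\|\tilde W_i\|^2,\qquad\Lambda=\frac{\epsilon^2}{16M}.$$

The maximal ergodic inequality gives $P\{M>a\}\le2v/a$. Hence $P\{\Lambda<s\}\le32vs/\epsilon^2$, and

$$Ee^{-\Lambda}=\int_0^\infty e^{-s}P\{\Lambda<s\}\,ds\le32v/\epsilon^2 .\tag{A.2}$$

**Step 3.** For fixed vectors $w_i$ in a Hilbert space, the inequality of Pinelis [17, Theorem 3.5] states that

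$$P\Big\{\max_{m\le n}\Big\|\sum_{i\le m}\delta_iw_i\Big\|\ge u\Big\}\le2\exp\Big(-\frac{u^2}{2\sum_{i\le n}\|w_i\|^2}\Big).$$

Condition on $(\tilde W_i)$, take $n=2^k$ and $u=\epsilon2^{k/2}t_k/2$, and sum over $k$. The conditional probability of the event on the right of (A.1) is then at most $2\sum_ke^{-2\Lambda t_k^2}$.

If $\Lambda\ge1$, then $2\Lambda t_k^2\ge\Lambda+t_k^2$, so this bound is at most $2e^{-\Lambda}$. If $\Lambda<1$, the probability is at most $1\le3e^{-\Lambda}$. By (A.1) and (A.2), the probability in the lemma is at most $6Ee^{-\Lambda}\le192v/\epsilon^2$. □

## References

[1] G. Blanchard, P. Mathé, N. Mücke, Lepskii principle in supervised learning, arXiv:1905.10764.

[2] L. D. Brown, M. G. Low, A constrained risk inequality with applications to nonparametric functional estimation, Ann. Statist. 24 (1996).

[3] A. Caponnetto, E. De Vito, Optimal rates for the regularized least-squares algorithm, Found. Comput. Math. 7 (2007).

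[4] A. Caponnetto, Y. Yao, Cross-validation based adaptation for regularization operators in learning theory, Anal. Appl. 8 (2010).

[5] E. De Vito, S. Pereverzyev, L. Rosasco, Adaptive kernel methods using the balancing principle, Found. Comput. Math. 10 (2010).

[6] R. H. Farrell, Asymptotic behavior of expected sample size in certain one sided tests, Ann. Math. Statist. 35 (1964).

[7] S. Fischer, I. Steinwart, Sobolev norm learning rates for regularized least-squares algorithms, J. Mach. Learn. Res. 21 (2020).

[8] A. Goldenshluger, O. Lepski, Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality, Ann. Statist. 39 (2011).

[9] L. Györfi, M. Kohler, A. Krzyżak, H. Walk, A Distribution-Free Theory of Nonparametric Regression, Springer, 2002.

[10] S. R. Howard, A. Ramdas, J. McAuliffe, J. Sekhon, Time-uniform, nonparametric, nonasymptotic confidence sequences, Ann. Statist. 49 (2021).

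[11] A. Kirichenko, P. Grünwald, Minimax rates without the fixed sample size assumption, arXiv preprint, 2020.

[12] O. V. Lepskii, On a problem of adaptive estimation in Gaussian white noise, Theory Probab. Appl. 35 (1990).

[13] S.-B. Lin, X. Guo, D.-X. Zhou, Distributed learning with regularized least squares, J. Mach. Learn. Res. 18 (2017).

[14] S. Minsker, On some extensions of Bernstein's inequality for self-adjoint operators, Statist. Probab. Lett. 127 (2017).

[15] M. Mollenhauer, N. Mücke, D. Meunier, A. Gretton, Regularized least squares learning with heavy-tailed noise is minimax optimal, arXiv:2505.14214.

[16] N. Mücke, Adaptivity for regularized kernel methods by Lepskii's principle, arXiv preprint, 2018.

[17] I. Pinelis, Optimum bounds for the distributions of martingales in Banach spaces, Ann. Probab. 22 (1994).

[18] S. Smale, D.-X. Zhou, Learning theory estimates via integral operators and their approximations, Constr. Approx. 26 (2007).

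[19] V. G. Spokoiny, Adaptive hypothesis testing using wavelets, Ann. Statist. 24 (1996).

[20] H. Sun, Q. Wu, Application of integral operator for regularized least square regression, preprint, 2007; Math. Comput. Modelling 49 (2009).

[21] H. Sun, Q. Wu, Optimal rates of distributed regression with imperfect kernels, arXiv:2006.16744; J. Mach. Learn. Res. 22 (2021).

[22] P. Tarrès, Y. Yao, Online learning as stochastic approximation of regularization paths: optimality and almost-sure convergence, IEEE Trans. Inform. Theory 60 (2014).

[23] J. A. Tropp, An introduction to matrix concentration inequalities, Found. Trends Mach. Learn. 8 (2015).

[24] H. Zhang, Y. Li, Q. Lin, On the optimality of misspecified spectral algorithms, arXiv:2303.14942.

[25] T. Zhang, Leave-one-out bounds for kernel methods, Neural Comput. 15 (2003).
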